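# The Price of Forgetting: Memory and Simulation Cost in Approximate Bayesian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model can be simulated but its likelihood cannot be evaluated, the cost of Bayesian inference is measured in simulations. Many samplers for Approximate Bayesian Computation (ABC) and Bayesian Synthetic Likelihood (BSL) lower this cost by storing and reusing their past. We prove that such storage can be indispensable, and we determine the cost of doing without it. Consider ABC for a linear Gaussian model with $d$ parameters and condition number at most $\kappa$. Slightly more than $d^2$ bits of memory suffice to obtain a posterior draw from $\mathrm{poly}(d)\log\kappa$ simulations. With any memory between $d^{1+\gamma}$ and $d^{2-\gamma}$ bits, the optimal number of simulations is $2^{\Theta(\sqrt{\log d\,\log\kappa})}$, for $d^{11}\le\kappa\le2^{d^{\gamma/4}}$. The gap can be exponential in a power of $d$. The lower bound covers all randomized adaptive samplers, persists after an arbitrarily long burn-in, and extends to BSL. The matching upper bound comes from a sampler that recomputes its past instead of storing it.

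## 1 Introduction

Bayesian computation has long relied on algorithms that remember very little. A Markov chain Monte Carlo (MCMC) sampler explores the posterior
$$\pi(\theta\mid\mathbf y_0)\propto p(\theta)f(\mathbf y_0\mid\theta),\qquad\theta\in\mathbf R^d,$$
while keeping only its current position. When $f$ can only be simulated, as in ABC (Marjoram et al., 2003) and BSL (Wood, 2010; Price et al., 2018), this means that each expensive pseudo-data set is used once and discarded.

Levi and Craiu (2019) proposed to keep all past simulations, to estimate the likelihood from their nearest neighbours, and to learn the proposal covariance during burn-in. They reported large gains. The surrogate likelihoods of Wilkinson (2014) and Gutmann and Corander (2016) rest on the same principle. Such work shows that particular samplers with a long memory beat particular samplers without one. It leaves open whether the memory is needed. A better designed chain, a small population of particles or a low-rank adaptation might do equally well.

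We settle this question for ABC in the linear Gaussian model. Let $\kappa$ bound the condition number of the posterior covariance. In the range given in the abstract, the best possible cost of one posterior draw is as follows.

| Memory in bits | Number of simulations |
|---|---|
| at least $d^{2+\gamma}$ | at most $d^7\log\kappa$ |
| between $d^{1+\gamma}$ and $d^{2-\gamma}$ | $2^{\Theta(\sqrt{\log d\,\log\kappa})}$ |

The cost changes abruptly at the memory needed to hold about $d$ parameter vectors, or one covariance matrix. Below that point, no design has polynomial cost when $\kappa$ is superpolynomial in $d$. The hard posteriors are log-concave and elliptical, and their mode is known. Their only difficulty is that their widths are spread over many orders of magnitude, a pattern documented in systems biology by Gutenkunst et al. (2007). To our knowledge, this is the first lower bound for posterior sampling that trades memory against simulations.

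Section 2 describes the setting and earlier work. Section 3 constructs two samplers, and Section 4 introduces a wider class of simulators that includes a BSL model. The theorems and their proofs are in Section 5. Section 6 discusses limitations.

Logarithms are in base 2. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $c,C$ for positive absolute constants.

## 2 Approximate Bayesian Computation with Bounded Memory

Given a summary statistic $S$, a discrepancy $\delta=|S(\mathbf y)-S(\mathbf y_0)|^2$ and a threshold $\epsilon$, ABC targets
$$\pi_\epsilon(\theta)\propto p(\theta)h(\theta),\qquad h(\theta)=\Pr(\delta<\epsilon\mid\theta).$$
The outcome of an ABC simulation at $\zeta$ is the indicator $\mathbf 1_{\{\delta<\epsilon\}}$. Standard ABC-MCMC forgets this outcome at once, while the sampler of Levi and Craiu (2019) retains all of them. The following definition covers these two and everything in between.

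**Definition 2.1.** A *sampler with $M$ bits of memory* has a state $\sigma_t\in\{0,1\}^M$ and a random seed $\omega$ that is independent of the model. The initial state $\sigma_0$ is fixed. At step $t$ the sampler

1. chooses $\zeta_t\in\mathbf R^d$ as a function of $(t,\sigma_{t-1},\omega)$;
2. receives the outcome $y_t$ of a new simulation at $\zeta_t$;
3. computes $\sigma_t$ as a function of $(t,\sigma_{t-1},y_t,\omega)$.

After $N$ simulations it returns $\zeta_{N+1}$. A sampler that produces several draws does so by marking some of its $\zeta_t$ as draws.

The functions are arbitrary measurable maps, so computation between simulations is free. The seed may be infinitely long and may be reread at no cost. Any finite-precision implementation of an adaptive chain, a particle system or a neural surrogate is of this form.

Our basic model has a flat prior and
$$S(\mathbf y)\mid\theta\sim\mathcal N(H^{1/2}\theta,I_d),\qquad S(\mathbf y_0)=0,\qquad\epsilon=d,\tag{1}$$
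where $H$ is unknown and $I\preceq H\preceq\kappa I$. Then $h(\theta)=\psi(\theta^TH\theta)$, where $\psi(x)$ is the probability that a $\chi^2_d$ variable with noncentrality $x$ is less than $d$. The ABC posterior $\pi_H$ is the law of
$$H^{-1/2}(Y+Z),\tag{2}$$
where $Y$ is uniform on the ball of radius $\sqrt d$ and $Z\sim\mathcal N(0,I_d)$ is independent of $Y$.

We call a sampler *accurate* if its output is within total variation distance $1/10$ of the posterior for every admissible model. For model (1), let $N^*(M)$ be the smallest number of simulations of an accurate sampler with $M$ bits.

Existing complexity results for sampling do not address memory. With exact likelihood values, random walk Metropolis has a spectral gap of at least $c/(\kappa d)$ on smooth strongly log-concave targets (Andrieu et al., 2024). Adaptive Metropolis (Haario et al., 2001) aims to remove the factor $\kappa$ by storing a covariance matrix. The query lower bounds of Chewi et al. (2023) allow unlimited memory, and for Gaussian targets they are polynomial in $d$.

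Memory lower bounds are known in learning and optimization. Raz (2016) proved an exponential bound for learning parities. For Gaussian regression to accuracy $\varepsilon$, subquadratic memory costs a factor of at least $\log\log(1/\varepsilon)$ in samples (Sharan et al., 2019), which has been improved to $\log(1/\varepsilon)$ (OpenAI, 2026). For convex optimization, Marsden et al. (2022) and Chen and Peng (2023) proved losses that are polynomial in $d$.

The closest result is that of Blanchard (2024). He proved superpolynomial bounds for convex feasibility with a specially designed separation oracle. They reach nearly quadratic memory for deterministic algorithms, and memory close to $d^{5/4}$ for randomized ones.

Our lower bound borrows three ideas. Nested time windows come from Blanchard (2024). The observation that a small memory cannot hold many independent vectors near the kernel of a random matrix comes from Marsden et al. (2022). The union bound over states at the start of a window goes back to Borodin and Cook (1982). The new step is to show that ordinary simulation noise enforces the nesting, without a designed oracle, and that this works for randomized samplers up to nearly quadratic memory.

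## 3 Stored ABC and Recomputed ABC

Both samplers learn a preconditioner one scale at a time. Choose an integer $k\ge1$ and $R\ge2$ with $R^k\ge2\kappa$. Put
$$H_j=H+\tau_jI,\qquad\tau_j=\kappa R^{-j}\quad(0\le j<k),\qquad\tau_k=0.$$
Then $H_{j-1}/R\preceq H_j\preceq H_{j-1}$ for $1\le j\le k$. Let $\eta=c_0/\sqrt d$ for a small absolute constant $c_0$, and let $g$ be the largest power of two not exceeding $\eta/(16Rd)$.

Starting from $B_0=(2\kappa)^{-1/2}I$, we build matrices $B_j$ with $B_j^TH_jB_j\approx I$. Given $B_{j-1}$, let $Q_j=B_{j-1}^TH_jB_{j-1}$. With $e_1,\dots,e_d$ the coordinate vectors, its entries are
$$Q_j(a,a')=4\big(\zeta_+^TH_j\zeta_+-\zeta_-^TH_j\zeta_-\big),\qquad\zeta_\pm=B_{j-1}(e_a\pm e_{a'})/4.\tag{3}$$
We estimate $\zeta_\pm^TH\zeta_\pm$ by simulating repeatedly at $\zeta_\pm$ and inverting $\psi$ on $[0,1]$ at the acceptance frequency. The remaining terms $\tau_j|\zeta_\pm|^2$ are known.

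Let $\tilde Q_j$ be a symmetric approximation to $Q_j$ with entries in $g\mathbf Z$ and leading principal minors $D_0=1,D_1,\dots,D_d$. The Gram–Schmidt formula gives an upper triangular $U_j$ with $U_j^T\tilde Q_jU_j=I$:
$$U_j(a,a')=\frac{(-1)^{a+a'}\det\tilde Q_j\big[\{1,\dots,a'-1\},\{1,\dots,a'\}\setminus\{a\}\big]}{\sqrt{D_{a'-1}D_{a'}}},\qquad a\le a'.\tag{4}$$
Round its entries to $g\mathbf Z$, call the result $\tilde U_j$, and set $B_j=B_{j-1}\tilde U_j$.

To produce a draw, generate $Y,Z$ as in (2) and an independent $Z'\sim\mathcal N(0,I_d)$. Clip the coordinates of $Y+Z$ to $[-d,d]$ and round them to the coarsest dyadic grid of mesh at most $\eta^2/\sqrt{\kappa d}$. With $\bar v$ the result, the output is
$$\theta=B_k\bar v+\eta\kappa^{-1/2}Z'.\tag{5}$$

**Algorithm 1 (Stored ABC).**

1. Set $R=2$ and $k=\lceil\log(2\kappa)\rceil$.
2. For $j=1,\dots,k$, estimate each entry of $Q_j$ to within $g$ by (3), round it to $g\mathbf Z$, and store the resulting symmetric matrix $\tilde Q_j$.
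3. Compute $B_k$ from the stored matrices and return (5).

Here each batch of simulations is run once, and its result is reused at every later stage. A sampler with little memory cannot store even one $\tilde Q_j$. It can, however, estimate an entry afresh whenever the entry is needed, provided that it obtains the same value each time. We ensure this by rounding on a randomly shifted grid, a device due to Saks and Zhou (1999).

**Algorithm 2 (Recomputed ABC).**

1. Set $k=\lceil\sqrt{\log\kappa/\log d}\,\rceil$, $R=(2\kappa)^{1/k}$ and $J=100kd^2$. Draw and store independent shifts $s_1,\dots,s_k$, uniform on $\{0,g/J,\dots,(J-1)g/J\}$.
2. Define two mutually recursive procedures.
   - $\mathrm{Entry}(j,a,a')$ obtains $\zeta_\pm$ in (3) from two calls to $\mathrm{Apply}(j-1,\cdot)$. From new simulations it computes an estimate $\hat Q$ of $Q_j(a,a')$ to within $g/J$. It returns $g\lfloor(\hat Q+s_j)/g\rfloor$.
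   - $\mathrm{Apply}(j,v)$ returns $v$ if $j=0$. Otherwise it computes $w=\tilde U_jv$ one term at a time from (4), and returns $\mathrm{Apply}(j-1,w)$. Determinants are computed by Lemma 5.5, with a call to $\mathrm{Entry}$ each time an entry of $\tilde Q_j$ is read.
3. Return (5), using $B_jv=(2\kappa)^{-1/2}\mathrm{Apply}(j,v)$.

Either algorithm stops and returns $0$ if a leading minor is not positive, or if a number exceeds the length allotted to it in the proof of Theorem 5.2.

*Remark 1:* Each level of recursion multiplies the cost of Algorithm 2 by a power of $d$. The precision required within a level costs a factor $R^2$, but this factor is paid only once, because repeated simulation at a fixed point needs no recursive calls. Balancing $d^{Ck}$ against $\kappa^{2/k}$ gives the exponent $\sqrt{\log d\,\log\kappa}$. In particular, the cost is $\kappa^{o(1)}$ whenever $\log\kappa/\log d\to\infty$.

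*Remark 2:* If $h$ could be evaluated exactly, each call to $\mathrm{Entry}$ would need only two evaluations. Taking $k=1$ would then give a sampler with $O(d\log\kappa)$ bits and $O(d^7\log\kappa)$ evaluations. The need for memory is therefore caused by having to simulate.

## 4 BSL and General Simulators

The lower bound does not require binary outcomes. Let $\mathcal A_\kappa$ be the set of $2d\times d$ matrices $A$ with $I\preceq A^TA\preceq\kappa I$. Suppose that a simulation at $\theta$ has law $F(\cdot\mid A\theta)$, where the kernel $F$ is known and $A\in\mathcal A_\kappa$ is not. We need only that one simulation has limited *relative* precision.

**(A1)** There is $\Lambda\ge2$ such that, for all $u,u'\in\mathbf R^{2d}$,
$$\|F(\cdot\mid u)-F(\cdot\mid u')\|_{TV}\le\Lambda\,\frac{|u-u'|}{1+|u|}.$$

Model (1) is the case $F(\cdot\mid u)=\mathrm{Bernoulli}(\psi(|u|^2))$ with $H=A^TA$.

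In BSL the sampler sees the whole summary vector. As an example we take a $\mathcal N(0,I_d)$ prior, $S(\mathbf y_0)=0$, and
$$S(\mathbf y)\mid\theta\sim\mathcal N\big(\mu(A\theta),I_{2d}\big),\qquad\mu(u)=\frac{u}{\sqrt{1+|u|^2/\nu}},\qquad\nu=d^{3/2}.\tag{6}$$
The summaries are Gaussian, so the synthetic likelihood is exact. Their mean is nearly linear around the mode and levels off far from it, as the mean of any bounded statistic must. Some such feature is necessary. With a globally linear mean, simulations at remote points would reveal $A$ to any precision, and Remark 2 would apply.

## 5 Theoretical Justifications

We begin with the lower bound. It has two integer parameters, a number of scales $k\ge1$ and a cost factor $b$ per scale, which must satisfy the following conditions.

**(A2)** $\displaystyle2\le b\le\frac{d^2}{2000\,(M+d)\log^2\kappa}$.

**(A3)** $(\Lambda d^3)^{2k}\,b^{3k^2}\le\kappa$.

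Call a sequence $\theta_1,\theta_2,\dots$ *spread* if, for every $i$,
$$\operatorname{dist}\big(\theta_i,\operatorname{span}(\theta_1,\dots,\theta_{i-1})\big)\ge(1+|A\theta_i|)/\Lambda.$$
A single point is spread if $|\theta|\ge(1+|A\theta|)/\Lambda$. We will see that posterior draws are spread with high probability.

**Theorem 5.1 (Lower bound).** *Let $d\ge2$, assume (A1)–(A3), and put $T=b^k$. For every sampler with $M$ bits there is $A\in\mathcal A_\kappa$, with $A^TA$ equal to the identity on a subspace $\mathcal K$ of dimension at least $d/2$, such that with probability at least $1-10/d$:*

*(i) none of the points $\zeta_1,\dots,\zeta_T$ is spread.*

*If $\sigma_0$ is instead allowed to be an arbitrary randomized function of $A$ and $\omega$, the same holds with (i) replaced by:*

*(ii) every spread subsequence of $\zeta_1,\dots,\zeta_T$ has fewer than $d/4$ terms.*

**Theorem 5.2 (Upper bounds).** *Let $d$ be large and $d\le\kappa\le2^d$. Both algorithms are accurate for model (1).*

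- *Algorithm 1 uses at most $Cd^6\log d\,\log\kappa$ simulations and $Cd^2\log d\,\log\kappa$ bits.*
- *Algorithm 2 uses at most $2^{C\sqrt{\log d\,\log\kappa}}$ simulations and $Cd(\log\kappa)^{3/2}$ bits.*

Together these give the main result.

**Theorem 5.3 (The price of forgetting in ABC).** *Fix $0<\gamma<1/2$. Let $d$ be sufficiently large in terms of $\gamma$, and let $d^{11}\le\kappa\le2^{d^{\gamma/4}}$.*

*(i) If $M\ge d^{2+\gamma}$, then $N^*(M)\le d^7\log\kappa$.*

*(ii) If $d^{1+\gamma}\le M\le d^{2-\gamma}$, then*
$$\frac{\gamma}{20}\sqrt{\log d\,\log\kappa}\;\le\;\log N^*(M)\;\le\;C\sqrt{\log d\,\log\kappa}.$$

*(iii) Let $M\le d^{2-\gamma}$, and let the initial state depend on $H$ in any way, for instance through a burn-in of any length. Suppose that, for every $H$, the sampler produces $\lceil d/4\rceil$ draws whose joint law is within total variation distance $1/10$ of independent draws from $\pi_H$. Then it needs at least $2^{(\gamma/20)\sqrt{\log d\,\log\kappa}}$ steps.*

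**Corollary 5.4 (The price of forgetting in BSL).** *Let $\gamma,d,\kappa$ be as in Theorem 5.3, and consider model (6) with fully observed summaries. There is an accurate sampler with at most $d^{2+\gamma}$ bits and $d^9\log\kappa$ simulations. Every accurate sampler with at most $d^{2-\gamma}$ bits needs at least $2^{(\gamma/20)\sqrt{\log d\,\log\kappa}}$ simulations.*

*Remark 3:* The threshold lies at $d^2$ up to logarithmic factors. In model (1) take $\log\kappa=\log^4d$. Algorithm 1 then has polynomial cost with $Cd^2\log^5d$ bits. Theorem 5.1, with $b=2$, $\Lambda=d$ and $k=\lfloor\frac12\log^2d\rfloor$, shows that $cd^2/\log^8d$ bits force $d^{\,c\log d}$ simulations.

We use the standard bound $\Pr(\|G\|>\sqrt m+\sqrt d+t)\le e^{-t^2/2}$ for an $m\times d$ matrix $G$ of independent standard normals (Davidson and Szarek, 2001). We also need two elementary lemmas. The first combines Le Verrier's method with Chinese remaindering.

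**Lemma 5.5.** *The determinant of an integer matrix of order at most $d$, whose entries have at most $\beta\ge\log d$ bits, can be computed with $O(d\beta)$ bits of memory and $O(d^5\beta)$ reads of entries.*

**Lemma 5.6.** *Let $\Xi$ be an $m\times n$ matrix of independent standard normals, with $m\ge8$ and $n\le m/2$. For $l\ge1$, the probability that $\Xi$ has at least $l$ singular values in $[0,1/(2\sqrt n)]$ is at most $2^{-ml/4}$.*

**The hard models.** Under (A1)–(A3), define
$$m=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad n=\Big\lfloor\frac m2\Big\rfloor,\qquad\Gamma=\Lambda d^2T,\qquad\rho=d\,\Gamma\sqrt T,\qquad L=2\log\kappa,$$
$$r_j=\frac{\rho^{\,j-k-1}}{\Lambda}\quad(1\le j\le k+1),\qquad\lambda_j=\frac1{\Gamma r_j}\quad(1\le j\le k).$$
Condition (A3) says that $\rho^{2k}\le\kappa$. The assumptions also give $3k^2\le\log\kappa$ and $4000\log^2\kappa\le d$. In particular,
$$d\ge4000,\qquad k\le d^{1/4},\qquad m\ge d/(4k),\qquad T\le\kappa\le2^d.$$

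Let $G_1,\dots,G_k$ be independent $m\times d$ standard Gaussian matrices. Form $A$ by stacking $\lambda_1G_1,\dots,\lambda_kG_k$, then $I_d$, then rows of zeros. The matrix $A^TA$ is the identity on $\mathcal K=\bigcap_j\ker G_j$, and $\dim\mathcal K\ge d/2$. The event
$$\mathcal E=\{\|G_j\|\le3\sqrt d\text{ for all }j\}$$
has probability at least $1-ke^{-d/2}$. On this event $\|A\|^2\le1+9dk\lambda_1^2\le\rho^{2k}$, so $A\in\mathcal A_\kappa$.

Normalize the simulation points by setting $x_t=\zeta_t/(1+|A\zeta_t|)$. Then
$$|x_t|\le1,\qquad|G_jx_t|\le\Gamma r_j.\tag{7}$$
For an interval of steps $W\subseteq\{1,\dots,T\}$, put
$$\Phi_j(W)=\log\det\Big(I+r_j^{-2}\sum_{t\in W}x_tx_t^T\Big).$$
This is a soft count of the directions in which the sampler travels a distance $r_j$ during $W$. Each eigenvalue contributes at most $\log(1+T/r_1^2)\le L$. We use two standard facts about positive semidefinite matrices $P,P'$:
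$$\det(I+P+P')\le\det(I+P)\det(I+P'),\tag{8}$$
$$\det(I+P+xx^T)\ge\big(1+\operatorname{dist}(x,\operatorname{range}P)^2\big)\det(I+P).\tag{9}$$

The idea of the proof is as follows. To travel a distance $r_{j+1}$, the sampler needs a direction close to the kernel of $G_j$. It learns about $G_j$ only along directions in which it has travelled a distance $r_j$. If a window contains few such directions, then the only near-kernel directions available are those remembered from before the window. The next lemma makes this precise.

**Lemma 5.7 (One scale).** *Fix $j\le k$, an interval $W$ and an integer $l\ge1$. Suppose that the state at the start of $W$ lies in a fixed set of size at most $2^s$. Then*
$$\Pr\Big(\mathcal E,\ \ \Phi_j(W)\le\frac n4,\ \ \Phi_{j+1}(W)>(l-1)L+\frac12\Big)\le2^{\,s-ml/4}+\frac{3|W|}{d^{3/2}\,T}.$$

### 5.1 Proofs of theorems

**Proof of Lemma 5.5.** Call the matrix $P$, and let $p>d$ be a prime. Starting from each coordinate vector in turn, multiply repeatedly by $P$ modulo $p$ and accumulate the traces of $P,P^2,\dots,P^d$. This takes at most $d^4$ reads and stores $O(d)$ residues. Newton's identities involve division only by integers up to $d$, so they give $\det P$ modulo $p$.

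Since $|\det P|\le(d2^\beta)^d$, the first $O(d\beta)$ primes above $d$ determine $\det P$. Each has $O(\log(d\beta))$ bits. Combining the residues one prime at a time requires $O(d\beta)$ bits. ∎

**Proof of Lemma 5.6.** On the event in question there is an $l$-dimensional subspace of $\mathbf R^n$ on which $|\Xi v|\le|v|/(2\sqrt n)$. Take a basis matrix of this subspace, and a set $\mathcal I$ of $l$ rows whose minor has the largest absolute value. By Cramer's rule, the subspace has a basis $(v_i)_{i\in\mathcal I}$ that is the identity matrix on the rows $\mathcal I$ and has all entries in $[-1,1]$.

Thus $|\Xi v_i|\le1/2$. This means that each column of $\Xi$ indexed by $\mathcal I$ lies within $1/2$ of the span of the columns outside $\mathcal I$. For fixed $\mathcal I$, and given the latter columns, these $l$ events are independent. Each has probability at most $\Pr(|\mathcal N(0,1)|\le1/2)^{m-n}\le2^{-m/2}$. There are at most $n^l\le2^{ml/4}$ choices of $\mathcal I$. ∎

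**Proof of Lemma 5.7.**

*Step 1: a record of the directions explored.* We follow the steps in $W$ while maintaining a subspace $V$, initially $\{0\}$. This record belongs to the analysis and is not available to the sampler.

At step $t$, let $\Pi$ be the orthogonal projection onto $V$ and let $\Delta_t=|\zeta_t-\Pi\zeta_t|$. Let $u_t$ be the vector $A\zeta_t$ with its $j$th block replaced by $\lambda_jG_j\Pi\zeta_t$. Call the step *old* if
$$\Delta_t\le r_j(1+|u_t|),$$
and *new* otherwise. At a new step, add the unit vector $(\zeta_t-\Pi\zeta_t)/\Delta_t$ to $V$. If an $(n+1)$th new step occurs, end the record without adding it.

At the end, complete the recorded vectors by a fixed rule to $n$ orthonormal columns $E$, and put $\Xi=G_jE$. Let $\mathcal B$ be the event that $\Xi$ has at least $l$ singular values in $[0,1/(2\sqrt n)]$. This event is determined by $A$ and the points $\zeta_t$ up to the end of the record. On $\mathcal E$ we have
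$$|A\zeta_t-u_t|\le\frac{3\sqrt d}{\Gamma}\,\frac{\Delta_t}{r_j}.\tag{10}$$

*Step 2: $\mathcal B$ is unlikely.* For a fixed state $\sigma$, consider an auxiliary run over $W$ that starts from $\sigma$ and stops when the record ends. In this run, old steps receive an outcome from $F(\cdot\mid u_t)$ and new steps receive one from $F(\cdot\mid A\zeta_t)$. Let $p(\sigma,A,\omega)$ be the probability of $\mathcal B$ in this run, given $A$ and $\omega$.

Condition on $\omega$, on the matrices $G_i$ with $i\ne j$, and on the random numbers that drive the simulator. The auxiliary run, including its classification of steps, uses $G_j$ only through the images of the vectors recorded so far. Each column of $E$ is therefore a function of the earlier columns of $\Xi$, and it is orthogonal to the earlier columns of $E$. By rotation invariance and induction on the columns, $\Xi$ is a standard Gaussian matrix. Lemma 5.6 gives
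$$\mathbb E\,p(\sigma,A,\omega)\le2^{-ml/4}\qquad\text{for each fixed }\sigma.$$

Now fix $A$ in $\mathcal E$, the seed $\omega$, and the actual state $\sigma$ at the start of $W$. At an old step, (10) and (A1) show that the actual and auxiliary outcome laws differ in total variation by at most $3\Lambda\sqrt d/\Gamma=3/(d^{3/2}T)$. At a new step they agree. Coupling the two runs step by step, the conditional probability of $\mathcal B$ in the actual run is at most
$$p(\sigma,A,\omega)+\frac{3|W|}{d^{3/2}T}\le\sum_{\sigma'}p(\sigma',A,\omega)+\frac{3|W|}{d^{3/2}T}.$$
The right side no longer depends on the actual state. Taking expectations bounds $\Pr(\mathcal E\cap\mathcal B)$ by the quantity in the lemma.

*Step 3: the record is complete.* From now on assume that $\mathcal E$ holds, that $\mathcal B$ fails and that $\Phi_j(W)\le n/4$.

At a new step, (10) gives $1+|A\zeta_t|\le2\Delta_t/r_j$. Hence $x_t$ is at distance at least $r_j/2$ from $V$, which is the span of the earlier new points. By (9), $n+1$ new steps would force $\Phi_j(W)\ge(n+1)\log(5/4)>n/4$. The record therefore covers all of $W$.

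At an old step, (10) gives $1+|A\zeta_t|\ge(1+|u_t|)/2$, so $\operatorname{dist}(x_t,V)\le2r_j$. Let $X$ be the matrix with columns $x_t$, $t\in W$. We have shown that
$$X=EE^TX+X_0,\qquad\|X_0\|_F\le2r_j\sqrt T.$$

*Step 4: few directions reach the next scale.* By (7),
$$\|\Xi E^TX\|_F\le\|G_jX\|_F+\|G_jX_0\|_F\le(\Gamma+6\sqrt d)\,r_j\sqrt T\le2\Gamma r_j\sqrt T.$$
Split $E^TX$ along the right singular vectors of $\Xi$. The part belonging to singular values at most $1/(2\sqrt n)$ has rank at most $l-1$. The other part has Frobenius norm at most $4\sqrt n\,\Gamma r_j\sqrt T$. Hence $X$ is within Frobenius distance
$$6\sqrt d\,\Gamma\sqrt T\,r_j\le\rho r_j/2=r_{j+1}/2$$
of a matrix of rank at most $l-1$.

The largest $l-1$ singular values of $X$ contribute at most $(l-1)L$ to $\Phi_{j+1}(W)$. The squares of the others sum to at most $r_{j+1}^2/4$, so they contribute at most $(\log e)/4<1/2$. ∎

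**Proof of Theorem 5.1.** Take $l=\lceil8(M+d)/m\rceil\le9(M+d)/m$. From (A2), $d\le4km$ and $3k^2\le\log\kappa$ we obtain
$$b\,l\,L\le\frac{18\,d^2}{2000\,m\log\kappa}\le\frac{96\,m}{2000}\le\frac n4.\tag{11}$$

For $0\le j\le k$, divide $\{1,\dots,T\}$ into consecutive intervals of length $b^j$, called $j$-windows. For each $j\ge1$, apply Lemma 5.7 with $s=M$ to every $j$-window. There are at most $T$ such windows in all. The exceptional events have total probability at most
$$T\,2^{M-2(M+d)}+3k/d^{3/2}\le4/d.$$

On $\mathcal E$, and outside these events, we claim that every $j$-window $W$ satisfies
$$\Phi_{j+1}(W)\le lL.\tag{12}$$
For $j=0$ the window has one point, so $\Phi_1(W)\le L$. For $j\ge1$ it is a union of $b$ windows of the previous generation. By (8), the induction hypothesis and (11), we have $\Phi_j(W)\le blL\le n/4$. Lemma 5.7 then gives (12).

Now take $W=\{1,\dots,T\}$. Since $r_{k+1}=1/\Lambda$, inequality (9) shows that a spread subsequence with $i$ terms forces $\Phi_{k+1}(W)\ge i$. Hence $i\le lL<d/4$. This proves (ii), and it uses nothing about $\sigma_0$.

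If $\sigma_0$ is fixed, apply Lemma 5.7 once more to this $W$, with $j=k$, $s=0$ and $l=1$. The new exceptional event has probability at most $2^{-m/4}+3/d^{3/2}\le2/d$. We already know that $\Phi_k(W)\le n/4$, so outside that event $\Phi_{k+1}(W)\le1/2$. Thus no point is spread, which proves (i).

In either case the failure probability, conditional on $\mathcal E$, is at most $(6/d)/\Pr(\mathcal E)\le10/d$. Some fixed $A$ in $\mathcal E$ therefore has failure probability at most $10/d$. ∎

**Proof of Theorem 5.2.**

*The preconditioner.* We claim that if every entry of every $\tilde Q_j$ is within $2g$ of the corresponding entry of $Q_j$, then
$$\|B_j^TH_jB_j-I\|\le\eta,\qquad1\le j\le k.\tag{13}$$
The spectrum of $B_0^TH_0B_0$ lies in $[1/2,1]$. By induction, the spectrum of $Q_j$ lies in $[1/(2R),3/2]$. Since $\|\tilde Q_j-Q_j\|\le2dg$, we have $\tilde Q_j\succeq I/(4R)$ and $\|U_j\|^2\le4R$. Thus $\|U_j^TQ_jU_j-I\|\le8Rdg$. Rounding $U_j$ adds at most $\frac32(4\sqrt R\,dg+d^2g^2)\le8Rdg$. The total is at most $\eta$, which proves (13).

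*The estimates.* The same induction shows that $\zeta_\pm^TH\zeta_\pm\in[0,1]$ in (3). Let $f_{d+2}$ be the $\chi^2_{d+2}$ density. Differentiating the Poisson mixture representation of $\psi$ and keeping its first term gives
$$-\psi'(x)\ge e^{-x/2}f_{d+2}(d)\ge c/\sqrt d,\qquad0\le x\le1.$$
By Hoeffding's inequality, an entry of $Q_j$ can be estimated to within $\alpha$, with failure probability $\xi\le1/2$, from
$$Cd\,\alpha^{-2}\log(1/\xi)\tag{14}$$
simulations.

*The output.* Assume (13) for $j=k$, and condition on $B_k$. Clipping occurs with probability $o(1)$. Since $\|B_k\|\le2$, the Gaussian term in (5) lets us replace $\bar v$ by $Y+Z$ at a further cost of at most $\eta$ in total variation.

Write the polar decomposition $H^{1/2}B_k=OP$, so that $\|P-I\|\le\eta$. After the replacement, and given $Y$, the vector $O^TH^{1/2}\theta$ has law
$$\mathcal N\big(PY,\;P^2+\eta^2\kappa^{-1}O^THO\big).$$
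By Pinsker's inequality this is within $C\eta\sqrt d$ of $\mathcal N(Y,I)$. The law of $Y+Z$ is rotation invariant. By (2), the output is therefore within $1/20$ of $\pi_H$ when $c_0$ is small and $d$ is large.

*Algorithm 1.* Here $g\ge cd^{-3/2}$. Use (14) with $\alpha=g$ and $\xi=1/(100kd^2)$ for each of at most $kd^2$ entries. All estimates succeed with probability at least $99/100$, and each stored entry has $O(\log d)$ bits. The stated bounds follow.

*Algorithm 2: accuracy.* Define an ideal sequence of matrices by the construction of Section 3, with
$$\tilde Q_j(a,a')=g\lfloor(Q_j(a,a')+s_j)/g\rfloor.$$
This sequence satisfies (13), and its $Q_j$ depends only on $H$ and $s_1,\dots,s_{j-1}$. Each number $Q_j(a,a')+s_j$ is thus within $g/J$ of $g\mathbf Z$ with probability at most $3/J$. With probability at least $97/100$, this happens for no entry.

Let $K$ bound the number of calls to $\mathrm{Entry}$, and use (14) with $\alpha=g/J$ and $\xi=1/(100K)$. Consider the calls in the order in which they finish. If all earlier calls returned ideal values, then the current call simulates at the ideal points, and it returns the ideal value except with probability $\xi$. The algorithm therefore computes the ideal $B_k\bar v$ with probability at least $96/100$. Its total error is less than $1/10$.

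*Algorithm 2: cost.* The entries of $\tilde Q_j/g$ and $\tilde U_j/g$ are integers with $\beta=O(\log d+\log R)=O(d)$ bits. A call to $\mathrm{Apply}(j,\cdot)$ evaluates $O(d^2)$ determinants. By Lemma 5.5 it makes $O(d^7\beta)$ calls to $\mathrm{Entry}(j,\cdot,\cdot)$, and so gives rise to $O(d^7\beta)$ calls to $\mathrm{Apply}(j-1,\cdot)$. We may therefore take $K=(Cd^8)^k$. By (14), each call to $\mathrm{Entry}$ runs at most $d^CR^2$ simulations of its own. The logarithm of the total is
$$O(k\log d+\log R)=O\big(\sqrt{\log d\,\log\kappa}\big).$$

Every vector passed between the procedures is a product of at most $k$ matrices $\tilde U_j$ with $\bar v$ or with some $(e_a\pm e_{a'})/4$. Its coordinates are dyadic numbers with $O(k\beta+\log\kappa)=O(\log\kappa)$ bits. Each of the $O(k)$ active calls holds a bounded number of such vectors, $O(d\beta)$ bits for determinants, and its counters. The memory is $O(kd\log\kappa)$, which is at most $Cd(\log\kappa)^{3/2}$. ∎

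**Proof of Theorem 5.3.** The upper bounds follow from Theorem 5.2.

For the lower bounds we first check (A1). Put $\chi(r)=\psi(r^2)=\Pr(|re_1+Z|^2<d)$. Differentiating the Gaussian density and using Cauchy–Schwarz gives
$$|\chi'(r)|\le\chi(r)^{1/2}\le\exp\big(-(r-\sqrt d)_+^2/4\big).$$
Hence $(1+r)|\chi'(r)|\le C\sqrt d$. If $|u-u'|\le(1+|u|)/2$, integration along the segment gives (A1) with $\Lambda=d$ for large $d$. Otherwise (A1) is trivial.

Choose
$$b=\lceil d^{\gamma/3}\rceil,\qquad k=\Big\lfloor\sqrt{\log\kappa/(11\log d)}\Big\rfloor\ge1.$$
The upper limit in (A2) is at least $d^{\gamma/2}/4000$, so (A2) holds for large $d$. The left side of (A3) is at most $d^{8k+3k^2}\le d^{11k^2}\le\kappa$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and $6\sqrt{11}<20$,
$$\log T=k\log b\ge\frac\gamma{20}\sqrt{\log d\,\log\kappa}.$$

Let $A$ be given by Theorem 5.1 and put $H=A^TA$. Let $\theta_i=H^{-1/2}(Y_i+Z_i)$, for $i\le\lceil d/4\rceil$, be independent posterior draws. Then $|A\theta_i|=|Y_i+Z_i|\le3\sqrt d$, except with probability $e^{-d/2}$.

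The vectors in $\mathcal K$ that are orthogonal to $\theta_1,\dots,\theta_{i-1}$ form a subspace of dimension at least $d/4$. Given the earlier draws, the projection of $\theta_i$ on this subspace is a standard Gaussian plus an independent vector. It has length at least $1$, except with probability $0.7^{d/4}$. Since $1\ge(1+3\sqrt d)/d$, the whole sequence is spread with probability $1-o(1)$.

A sampler with $N\le T-1$ simulations returns a spread point with probability at most $10/d$, by Theorem 5.1(i). It is therefore not accurate, which proves the lower bound in (ii). Part (iii) follows in the same way from Theorem 5.1(ii). ∎

**Proof of Corollary 5.4.** The Jacobian of $\mu$ has norm at most $(1+|u|^2/\nu)^{-1/2}\le\sqrt{2\nu}/(1+|u|)$. As in the previous proof, (A1) holds with $\Lambda=d$. Put $H=A^TA$. The likelihood is proportional to $\exp\{-\varphi(\theta^TH\theta)\}$, where $\varphi(x)=x/(2+2x/\nu)$.

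For the lower bound it suffices to show that a posterior draw is spread with probability $1-o(1)$, for the matrix $A$ of Theorem 5.1. We have $\varphi(x)\le x/2$ for all $x$, and $\varphi(x)\ge\nu/4$ for $x\ge\nu$. The posterior probability of $|A\theta|^2>\nu$ is therefore at most $e^{-\nu/4}(1+\kappa)^{d/2}=o(1)$.

Given the component of $\theta$ orthogonal to $\mathcal K$, the component $v$ in $\mathcal K$ has density proportional to $\exp\{-|v|^2/2-\varphi(a+|v|^2)\}$ for some $a\ge0$. Since $\varphi'\le1/2$, the ratio of this density to that of $\mathcal N(0,I/2)$ increases with $|v|$. Hence $|v|\ge1$ with probability $1-o(1)$. As $1\ge(1+\sqrt\nu)/d$, the draw is spread with probability $1-o(1)$.

For the upper bound, use the indicator $\mathbf 1_{\{|S(\mathbf y)|^2<2d\}}$. Its mean is a known function of $\zeta^TH\zeta$ whose derivative is at most $-c/\sqrt d$ on $[0,1]$. Run steps 1 and 2 of Algorithm 1 with this function in place of $\psi$ and with $\eta=1/(100\nu)$. By (14) this takes $O(d^8\log d\,\log\kappa)$ simulations, and the memory bound is unchanged.

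With probability at least $99/100$, the matrix $\hat H=(B_kB_k^T)^{-1}$ satisfies $(1-\eta)\hat H\preceq H\preceq(1+\eta)\hat H$. Since $x\varphi'(x)\le\nu/8$, replacing $H$ by $\hat H$ changes $\varphi(\theta^TH\theta)$ by at most $1/100$, uniformly in $\theta$. A draw from the posterior defined by $\hat H$ is therefore accurate. ∎

## 6 Conclusion

Reusing past simulations can change the complexity of likelihood-free inference. In the linear Gaussian model, a memory the size of a covariance matrix makes the cost of ABC polynomial in $d$ and $\log\kappa$. With subquadratic memory the optimal cost is $2^{\Theta(\sqrt{\log d\,\log\kappa})}$, however the memory is used. This supports the strategy of Levi and Craiu (2019), and it limits how far the stored history can be compressed.

The results are worst-case statements about very ill-conditioned posteriors. The two samplers were designed to establish the rates and are not meant for practical use. We have not shown that nearest-neighbour recycling itself attains the polynomial bound, and the constants in the two exponents of Theorem 5.3(ii) do not match. By Remark 2 the lower bound needs simulation noise, so it does not settle the corresponding question for convex optimization with exact oracles.
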